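\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Orthogonality Criterion\\ for the Chebyshev Center of Two Hyperellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foucart and Hengartner bounded the Chebyshev radius of a linear image of a sliced intersection of two hyperellipsoids, and they characterized the exactness of their bound by an orthogonality condition. This note derives their theorem from one elementary inequality, without differentiating anything. The short proof needs only regularity assumptions that the original argument also uses. They hold whenever a certain leading eigenvalue is simple and isolated. A separate argument shows that the sufficiency of the condition needs no such regularity, provided the condition is imposed on all leading eigenvectors. Its necessity, on the other hand, can fail in infinite dimensions when the regularity is dropped.
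\end{abstract}

\section{Introduction}

In Optimal Recovery \cite{MR}, an unknown object is known to belong to a model set and to fit some linear observations. The best worst-case estimate of a quantity of interest is then the Chebyshev center of the set of its possible values, i.e., the center of the smallest ball containing them. In Hilbert spaces, this center is well understood when the model set is one hyperellipsoid, see e.g.\ \cite{BCDDPW}. Inaccurate observations and multi-fidelity models both lead to two hyperellipsoids, which are harder to handle.

For two hyperellipsoids, Beck and Eldar \cite{BE} proposed a semidefinite relaxation that is exact over the complex field. Over the reals, Foucart and Liao found the center in a situation involving orthogonal projectors \cite{FL1}, and later showed that the relaxation is exact there \cite{FL2}. A recent account, with an application to tensors, is given in \cite{FS}. The general exactness criterion is due to Foucart and Hengartner \cite[Theorem~5]{FH}, whose proof is the only one we are aware of.

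That proof first solves the one-hyperellipsoid problem by means of operator square roots. It then computes how a regularized minimum and a leading eigenvalue vary with a parameter, which involves differentiating an eigenvector, and it extracts two identities from the vanishing derivative of a quotient. The converse direction is a further analysis of equality cases.

Our contribution is to bypass this calculus. We take the regularizer and the eigenvector belonging to one parameter and measure them together in the seminorm belonging to the \emph{optimal} parameter. The outcome is at least one, whereas it equals one in their own seminorm. Since the squared seminorm is affine in the parameter, this comparison gives all the information needed. Moreover, the comparison, the upper bound, and the equality case are instances of the same inequality.

Several ingredients are not new. Relaxing to a single hyperellipsoid and bounding the radius from below by two antipodal points are both done in \cite{FH}, and the latter already in \cite[Lemma~5]{FL1}. Comparing minimizers at two parameters is a standard device for penalty methods. It is applied in \cite{FH} to the regularizer alone, as a step towards a derivative. What matters here is to apply it to the regularizer and the eigenvector jointly.

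\section{Preliminaries, Problem Formulation, and Summary of Results}
\label{SecPre}

Let $F$ be a real Hilbert space of any dimension. Let $R,S,Q$ be bounded linear maps from $F$ into Hilbert spaces, and let $\La:F\to\bR^m$ be bounded and linear. A subscript $\cN$ indicates restriction to $\cN:=\ker(\La)$. We fix $y\in\bR^m$ such that
$$
\cC:=\{g\in F:\ \|Rg\|\le1,\ \|Sg\|\le1,\ \La g=y\}
$$
is nonempty, and we study the Chebyshev radius
$$
\rho:=\inf_z\,\sup_{g\in\cC}\|Qg-z\|.
$$
We discard the case $Q_\cN=0$, in which $Q(\cC)$ is a single point. For $t\in[0,1]$, put
$$
|g|_t^2:=(1-t)\|Rg\|^2+t\|Sg\|^2,
\qquad
A_t:=(1-t)R_\cN^*R_\cN+tS_\cN^*S_\cN .
$$
Thus $|g|_t\le1$ on $\cC$. The statement in \cite{FH} presupposes that $A_t$ is invertible and that the top $\la(t)>0$ of the spectrum of $A_t^{-1}Q_\cN^*Q_\cN$ is an eigenvalue. We assume the same for all $t$ in an interval $J$ with $(0,1)\subseteq J\subseteq[0,1]$. The choice $J=[0,1]$ is the one of \cite{FH}. Two vectors are attached to each $t\in J$.

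\begin{itemize}
\item The regularizer $f^t$ minimizes $|g|_t$ subject to $\La g=y$. It is characterized by $\La f^t=y$ and the normal equations
\begin{equation}
\label{Normal}
(1-t)\ip{Rf^t}{Ru}+t\ip{Sf^t}{Su}=0\qquad\text{for all }u\in\cN.
\end{equation}
It is continuous in $t$, since $f^t=g-A_t^{-1}[(1-t)R_\cN^*R+tS_\cN^*S]g$ for any fixed $g\in\cC$.

\item The vector $h^t\in\cN$ solves the eigenequation $Q_\cN^*Q_\cN h^t=\la(t)A_th^t$ and is scaled so that
\begin{equation}
\label{Scale}
r_t^2:=\|Qh^t\|^2=\la(t)\big(1-|f^t|_t^2\big),
\qquad\text{or equivalently}\qquad
|f^t|_t^2+|h^t|_t^2=1.
\end{equation}
The number $r_t$ does not depend on the choice of $h^t$.
\end{itemize}
We also recall Rayleigh's principle: $\|Qu\|^2\le\la(t)|u|_t^2$ for all $u\in\cN$, with equality exactly when $u$ solves the eigenequation.

Given a minimizer $\tau$ of $r_t$ over $J$, we abbreviate $f:=f^\tau$, $h:=h^\tau$, and $r:=r_\tau$. The orthogonality relations at stake are
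\begin{equation}
\label{Orth}
\ip{Rf}{Rh}=0,\qquad\ip{Sf}{Sh}=0.
\end{equation}
They are joined by `and/or' in \cite{FH}, whose proof takes $0<\tau<1$, where \eqref{Normal} makes them equivalent. That proof also uses the following two properties, although its statement does not list them.
\begin{enumerate}[(A)]
\item The vectors $h^t$ can be chosen so that $h^t\to h$ as $t\to\tau$.
\item The vector $h$ is unique up to sign, and $\sup_{g\in\cC}\|Qg-Qf\|$ is attained.
\end{enumerate}
Indeed, $t\mapsto h^t$ is differentiated in \cite[Lemma~7]{FH}, and the proof of Part~(iii) there picks a point attaining the supremum and identifies it with $f+h$.

Section~\ref{SecMain} proves the theorem of \cite{FH} with these properties made explicit and with $\tau\in\{0,1\}$ allowed. It also shows that they come for free when $\la(\tau)$ is simple and isolated. Section~\ref{SecDeg}, on which the short proof does not depend, treats the cases beyond the reach of the original argument. It removes (A) from the sufficiency part when \eqref{Orth} holds for every choice of $h$, and it shows that the necessity part is false without some extra assumption. Section~\ref{SecMF} records the consequence for multi-fidelity models.

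\section{Exactness of the Bound on the Chebyshev Radius}
\label{SecMain}

\begin{thm}[Foucart and Hengartner]
\label{ThmMain}
In the setting of Section~\ref{SecPre}, the following hold.\\
(i) The Chebyshev radius of $Q(\cC)$ satisfies
$$
\rho\le\inf_{t\in J}\,\sup_{g\in\cC}\|Qg-Qf^t\|\le\inf_{t\in J}\|Qh^t\|.
$$
(ii) Let $\tau$ minimize $\|Qh^t\|$ and assume (A). If both relations in \eqref{Orth} hold, then $\rho=\|Qh^\tau\|$ and $Qf^\tau$ is the Chebyshev center.\\
(iii) Let $\tau$ minimize $\|Qh^t\|$ and assume (A) and (B). If $\rho=\|Qh^\tau\|$, then at least one relation in \eqref{Orth} holds, and both hold when $0<\tau<1$.
\end{thm}

All three parts rest on the next inequality.

\begin{lem}
\label{LemKey}
If $t\in J$, $\La g=y$, and $u\in\cN$, then
\begin{equation}
\label{Key}
\|Q(g-f^t)\|^2+\|Qu\|^2-r_t^2\ \le\ \la(t)\big(|g|_t^2+|u|_t^2-1\big).
\end{equation}
Equality forces $g-f^t$ to solve the eigenequation.
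\end{lem}

\begin{proof}
Add Rayleigh's inequalities for $g-f^t$ and for $u$, substitute $|g-f^t|_t^2=|g|_t^2-|f^t|_t^2$, which follows from \eqref{Normal}, and subtract $r_t^2=\la(t)(1-|f^t|_t^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}, Part (i)]
The first inequality comes from the choice $z=Qf^t$. For the second, take $g\in\cC$ and $u=0$ in \eqref{Key}, whose right-hand side is then nonpositive.
\end{proof}

The minimality of $\tau$ is exploited by inserting into \eqref{Key} the two vectors attached to another parameter.

\begin{lem}
\label{LemComp}
If $\tau$ minimizes $r_t$, then, for $t\in J$,
\begin{equation}
\label{Comp}
\begin{aligned}
\|Rf^t\|^2+\|Rh^t\|^2&\le1\qquad\text{when }t<\tau\text{ or }t=0,\\
\|Sf^t\|^2+\|Sh^t\|^2&\le1\qquad\text{when }t>\tau\text{ or }t=1.
\end{aligned}
\end{equation}
Under (A), both inequalities therefore hold at $t=\tau$.
\end{lem}

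\begin{proof}
The function $\ell(s):=|f^t|_s^2+|h^t|_s^2$ is affine, and $\ell(t)=1$ by \eqref{Scale}. Apply \eqref{Key} at the parameter $\tau$ with $g=f^t$ and $u=h^t$. The left-hand side is at least $r_t^2-r_\tau^2\ge0$, so $\ell(\tau)\ge1$. Hence $\ell(0)\le1$ when $t<\tau$ and $\ell(1)\le1$ when $t>\tau$. Together with $\ell(t)=1$, this is \eqref{Comp}. For the last claim, let $t\to\tau$ from each side. If $\tau$ is an endpoint, the inequality for the missing side is already part of \eqref{Comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}, Part (ii)]
Expanding the squares and using Lemma~\ref{LemComp} gives
\begin{equation}
\label{Poles}
\|R(f\pm h)\|^2\le1\pm2\ip{Rf}{Rh},
\qquad
\|S(f\pm h)\|^2\le1\pm2\ip{Sf}{Sh}.
\end{equation}
Under \eqref{Orth}, both points $f\pm h$ thus belong to $\cC$. Their images under $Q$ are $2r$ apart, so $\rho\ge r$. By the proof of Part (i), the ball with center $Qf$ and radius $r$ contains $Q(\cC)$.
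\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}, Part (iii)]
If $\tau\in\{0,1\}$, one relation in \eqref{Orth} is just \eqref{Normal}, so let $0<\tau<1$. Since $\rho=r$, Part (i) and (B) provide $g\in\cC$ with $\|Q(g-f)\|=r$. For this $g$, with $t=\tau$ and $u=0$, the left-hand side of \eqref{Key} is zero and the right-hand side is nonpositive. Hence $|g|_\tau=1$ and $g-f$ solves the eigenequation. The former fact gives $\|Rg\|=\|Sg\|=1$. The latter gives $g=f+h$ by (B), after changing the sign of $h$ if necessary. Now \eqref{Poles} shows that both inner products in \eqref{Orth} are nonnegative. By \eqref{Normal}, a combination of them with positive weights is zero, so both vanish.
\end{proof}

The theorem is now proved. We add that (A) and (B) seldom need checking.

\begin{prop}
\label{PropReg}
Let $\tau$ minimize $r_t$. If the eigenvalue $\la(\tau)$ is simple and isolated in the spectrum, then (A) holds, and (B) holds whenever $\rho=r$. Isolation is automatic if $\dim(\cN)<\infty$ or if $Q$ is compact.
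\end{prop}

\begin{proof}
Let $D:=\la(\tau)A_\tau-Q_\cN^*Q_\cN\succeq0$. Call a sequence $(u_n)$ in $\cN$ \emph{extremal} if $\limsup|u_n|_\tau\le|h|_\tau$ and $\liminf\|Qu_n\|\ge r$. Because $r^2=\la(\tau)|h|_\tau^2$, such a sequence obeys
\begin{equation}
\label{Extr}
|u_n|_\tau\to|h|_\tau,\qquad\ip{Du_n}{u_n}\to0.
\end{equation}
Isolation gives $\ip{Du}{u}\ge\gamma\,{\rm dist}(u,\ker D)^2$ for some $\gamma>0$, and simplicity makes $\ker D$ a line. So every extremal sequence converges to $h$ after changes of sign.

If $t_n\to\tau$, then $(h^{t_n})$ is extremal. Indeed, $\|Qh^t\|\ge r$, while $A_t\to A_\tau$ and $f^t\to f$ yield $|h^t|_\tau^2=(1+o(1))(1-|f^t|_t^2)\to|h|_\tau^2$. This proves (A). If $\rho=r$, choose $g_n\in\cC$ with $\|Q(g_n-f)\|\to r$. Then $(g_n-f)$ is extremal, since $|g_n-f|_\tau^2\le1-|f|_\tau^2=|h|_\tau^2$. So one of $f\pm h$ lies in the closed set $\cC$, which proves (B).
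\end{proof}

\section{Degenerate Situations}
\label{SecDeg}

We now drop (A) and (B). As $h$ may then be genuinely ambiguous, one must say for which choices \eqref{Orth} is meant. This distinction disappears when $h$ is unique up to sign.

\begin{thm}
\label{ThmDeg}
In the setting of Section~\ref{SecPre}, let $\tau$ minimize $r_t$.\\
(ii$'$) If both relations in \eqref{Orth} hold for every choice of $h$, then $\rho=r$ and $Qf$ is the Chebyshev center.\\
(iii$'$) If $\rho=r$ and if $\la(\tau)$ is multiple or isolated, then the conclusion of Theorem~\ref{ThmMain}(iii) holds for some choice of $h$.
\end{thm}

\begin{proof}
We may assume $r>0$, since otherwise $\rho=0$ and $h=0$. For (iii$'$), the simple isolated case follows from Proposition~\ref{PropReg} and Theorem~\ref{ThmMain}. In an eigenspace of dimension at least two, the linear equation $\ip{Rf}{Rh}=0$ has a nonzero solution, and \eqref{Normal} supplies the other relation when $0<\tau<1$.

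For (ii$'$), we join approximate eigenvectors by an arc, a device familiar from convexity theorems for pairs of quadratic forms such as \cite{Bri}. Put $a:=1-\|Rf\|^2$ and $b:=1-\|Sf\|^2$. On the sphere $\Sigma:=\{u\in\cN:|u|_\tau=|h|_\tau\}$, we have by \eqref{Scale}
\begin{equation}
\label{Sphere}
(1-\tau)\|Ru\|^2+\tau\|Su\|^2=(1-\tau)a+\tau b>0.
\end{equation}
Take $s_n\to\tau$ with $s_n<\tau$ (or $s_n=0$ if $\tau=0$), and $t_n\to\tau$ with $t_n>\tau$ (or $t_n=1$ if $\tau=1$). Let $p_n,q_n\in\Sigma$ be multiples of $h^{s_n},h^{t_n}$, with signs such that $\ip{A_\tau p_n}{q_n}\ge0$. The argument showing that $(h^{s_n})$ and $(h^{t_n})$ are extremal used neither simplicity nor isolation. So \eqref{Extr} and \eqref{Comp} provide $\eps_n\downarrow0$ such that
$$
Dp_n\to0,\qquad Dq_n\to0,\qquad\|Rp_n\|^2\le a+\eps_n,\qquad\|Sq_n\|^2\le b+\eps_n.
$$
In particular, $a,b\ge0$. By \eqref{Sphere}, the closed sets $\{\|Ru\|^2\le a+\eps_n\}$ and $\{\|Su\|^2\le b+\eps_n\}$ cover the short arc of $\Sigma$ from $p_n$ to $q_n$. Each contains an endpoint, so they share a point $w_n$ of the arc. As $w_n$ is a combination of $p_n$ and $q_n$ with coefficients in $[0,1]$, we have $Dw_n\to0$, and hence $\|Qw_n\|\to r$. All weak cluster points of the bounded sequence $(w_n)$ lie in $\ker D$, so the hypothesis gives $\ip{Rf}{Rw_n}\to0$ and $\ip{Sf}{Sw_n}\to0$. Therefore,
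$$
\limsup\|R(f\pm w_n)\|\le1,\qquad\limsup\|S(f\pm w_n)\|\le1.
$$

Suppose that some $g\in\cC$ has $\|Rg\|<1$ and $\|Sg\|<1$. For each $\theta\in(0,1)$, both points $(1-\theta)g+\theta(f\pm w_n)$ then lie in $\cC$ for large $n$. Hence $\rho\ge\theta r$, and so $\rho\ge r$.

If there is no such $g$, then $a$ or $b$ vanishes, say $b=0$. By \eqref{Sphere}, $a>0$ and $\tau<1$. For large $n$ we have $\|Rf^{t_n}\|<1$, hence $\|Sf^{t_n}\|\ge1$, and \eqref{Comp} forces $Sq_n=0$. Then \eqref{Sphere} gives $\|Rq_n\|^2=a$ and \eqref{Normal} gives $\ip{Rf}{Rq_n}=0$. Thus $f\pm q_n\in\cC$, and $\rho\ge\lim\|Qq_n\|=r$. In both cases, Theorem~\ref{ThmMain}(i) and its proof finish the argument.
\end{proof}

\begin{rk}
Three examples explain the wording of Theorems~\ref{ThmMain} and~\ref{ThmDeg}. In each of them, $F=\bR\times X$, $g=(s,x)$, $\La g=s$, and $y=1$. To certify that $\tau$ is a minimizer, it suffices to check both inequalities of \eqref{Comp} at $t=\tau$ for one choice of $h$, since \eqref{Key} with $g=f$ and $u=h$ then gives $r\le r_t$ for all $t$.

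\begin{enumerate}[a)]
\item \emph{Part (iii) can fail for a simple eigenvalue that is not isolated.} Take $X=\ell_2$ and
$$
Rg=\frac{x-se_1}{\sqrt2},\qquad Sg=\frac{x+se_1}{\sqrt2},\qquad Qg=\Big(x_1,\frac12x_2,\frac23x_3,\frac34x_4,\ldots\Big).
$$
Here $A_t={\rm Id}/2$ and $h^t=\pm(0,r_te_1)$ with $r_t^2=2-4t(1-t)$. So (A) holds, with $\tau=1/2$, $f=(1,0)$, and $r=1$. The points $(1,\pm e_k)$, $k\ge2$, belong to $\cC$, whence $\rho=1$. Yet $|\ip{Rf}{Rh}|=1/2$. The attainment required in (B) thus cannot be omitted.

\item \emph{The words `every' and `some' cannot be exchanged.} Take $X=\bR^2$, $Qg=x$, $c\in\{1,2\}$, and let $\|Rg\|^2$ and $\|Sg\|^2$ be the two positive definite forms
$$
\tfrac12(s^2+x_1^2+x_2^2)\pm\tfrac14(x_1^2-x_2^2+c\,s\,x_1).
$$
At $\tau=1/2$, we have $f=(1,0)$, $r=1$, and $h=(0,x)$ for any unit vector $x$. The choice $x_1=x_2$ certifies minimality, and \eqref{Orth} holds exactly when $x_1=0$. The compact set $Q(\cC)$ lies in the unit disk and meets the unit circle where $2x_1^2+cx_1=1$. For $c=1$, these points form an equilateral triangle, so $\rho=1$. For $c=2$, they all have $x_1>0$, so shifting the center shows that $\rho<1$.

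\item \emph{At an endpoint, (ii) needs both relations and (iii) yields only one.} Take $X=\bR$, $Qg=Rg=x$, and $Sg=(x-s)/d$ with $d\ge\sqrt2$. Then $\tau=0$ is a minimizer, with $f=(1,0)$, $h=(0,\pm1)$, and $r=1$. Only the first relation in \eqref{Orth} holds. We have $\rho=3/4$ for $d=3/2$ and $\rho=1$ for $d=2$.
\end{enumerate}
\end{rk}

\section{Local Optimality under a Multi-fidelity Model}
\label{SecMF}

The application that motivated \cite{FH} concerns pairs $g=(g_0,g_1)$ of elements of a Hilbert space, with
$$
Rg=P_0g_0/\eps_0,\qquad Sg=P_1(g_0-g_1)/\eps_1,\qquad\La g=(\La_0g_0,\La_1g_1),
$$
where $\eps_0,\eps_1>0$ and the maps $P_i,\La_i$ are bounded and linear. The statement below is the local optimality assertion of \cite[Theorem~8]{FH} for an interior parameter, now free of (A) and (B). We do not revisit the computation of that parameter by semidefinite programming.

\begin{cor}
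In the setting of Section~\ref{SecPre} with the above maps, suppose that $\ker(\La_0)\subseteq\ker(P_1)$ or $\ker(\La_0)\subseteq\ker(\La_1)$. If $\tau\in(0,1)$ minimizes $r_t$, then $Qf^\tau$ is the Chebyshev center of $Q(\cC)$.
\end{cor}

\begin{proof}
We verify \eqref{Orth} on all of $\cN$, as in \cite[Lemma~9]{FH}. Write $(u_0,u_1)\in\cN$ as $(0,u_1)+(u_0,0)$ in the first case and as $(0,u_1-u_0)+(u_0,u_0)$ in the second. Either way, the summands belong to $\cN\cap\ker(R)$ and $\cN\cap\ker(S)$. On each of these subspaces, one term of \eqref{Normal} at $t=\tau$ vanishes, hence so does the other. Theorem~\ref{ThmDeg}(ii$'$) now applies.
\end{proof}

\end{document}
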